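# Learning Ambient Gradients: Generic Manifolds Determine Interactions of Order Below Their Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$ explanatory variables lie on a manifold of dimension $d<p$, the data appear to determine only the tangential part of the gradient of a regression or classification function. They then cannot reveal which variables matter or interact. We show that curvature removes this obstacle for functions that are sums of terms in at most $k<d$ variables each. Near almost every point of a generic smooth manifold, the $L^2$ norm of such a function on a full $p$-dimensional box is bounded by a constant times its $L^2$ norm on the manifold. For $k\ge d$ this local inequality fails on every manifold.

For these functions and manifolds, the ambient gradient outer product and the interaction graph are therefore identifiable, and a local Hammersley–Clifford theorem holds. For fixed $p$ and Hölder smoothness $s>1$, least squares estimates all $p$ partial derivatives at the rate $n^{-(s-1)/(2s+k)}$ near any compact set of nonexceptional points. This rate is minimax optimal and equals the rate for full-dimensional data. We also treat functions of boundedly many variables on a randomly perturbed manifold. Under a condition relating the smoothness of the two, a sample size polylogarithmic in $p$ suffices to estimate first and second derivatives.

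**Keywords:** gradient estimates, manifold learning, graphical models, functional ANOVA, identifiability, minimax rates

## 1. Introduction

Measurements of many variables often concentrate on a manifold of low dimension. This helps prediction but seems to defeat interpretation. On a manifold of dimension $d$, any $d$ typical variables determine the others locally. An effect of one variable can thus be rewritten as an effect of others without changing any prediction.

Wu et al. (2010) proposed to read both the relevance of variables and their dependence from the gradient of the regression function. They observed that on a manifold the ambient gradient and its outer product are undefined, and they closed by suggesting that the manifold viewpoint could inform inference of graphical models. This leaves a basic question. When do data on a manifold determine the derivatives of a predictive model, and the dependence they encode, in the measured variables?

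Earlier work falls into three groups.

1. Regression on manifolds estimates the function and its tangential gradient (Bickel and Li, 2007; Mukherjee et al., 2010; Aswani et al., 2011). Without a model, normal derivatives are arbitrary, and explanations based on them can be manipulated (Anders et al., 2020). Curvature can make a linear model unique (Liu et al., 2023). Wu and Maggioni (2026) study predictors that fill a tube around the manifold.
2. Functional ANOVA models restrict the order of interaction. Their theory rests on an inequality of Stone (1994), which bounds the components by their sum when the design has a density bounded above and below. Extensions to dependent inputs (Hooker, 2007; Chastaing et al., 2012; Il Idrissi et al., 2025) and to extrapolation (Dong and Ma, 2023) retain nondegeneracy assumptions on the design. For additive models, compactness of pairwise conditional expectations gives stability modulo exact relations among the variables (Bickel et al., 1993). Such relations are called concurvity (Buja et al., 1989).
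3. Web geometry studies exact additive relations and shows that curvature obstructs them (Blaschke and Bol, 1938). Christ (2020) gives quantitative results for planar webs.

We show that interaction models of order below $d$ behave on a generic manifold as though the data were full-dimensional. The additive case is close to the classical results just cited. For higher orders the compactness argument breaks down, because components share variables and two components need not have a joint density. To our knowledge no stability result was available in that setting.

The main contributions are (1) an inequality that extends control of a function from the manifold to the ambient space without loss of derivatives, (2) minimax optimal local rates for ambient derivatives, (3) identification and consistent selection of a graphical model, and (4) a guarantee for sparse functions on randomly perturbed manifolds when $p\gg n$.

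Several ideas in the proofs are borrowed. Counting Taylor coefficients and counting metric entropy come from work on Hilbert's thirteenth problem (Vitushkin, 2004). Inversion of a generic linear system by a differential operator appears in Gromov (1986). Lemma 9 is an instance of the smoothing of curved Radon transforms (Christ et al., 1999), and Lemma 11 uses the IMS localization formula (Cycon et al., 1987).

## 2. A Statistical Foundation for Ambient Gradients

Let $\mathcal M\subset\mathbb R^p$ be a compact $C^\infty$ submanifold of dimension $d$, possibly with boundary. The marginal distribution $\rho_X$ has a positive continuous density with respect to volume on $\mathcal M$. Unless stated otherwise,
$$1\le k<d<p .$$

For $S\subset\{1,\dots,p\}$ write $x_S=(x_i)_{i\in S}$ and $\partial_S=\prod_{i\in S}\partial_i$. A function on $\mathbb R^p$ has **order $k$** if it can be written as
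$$F(x)=\sum_{|S|\le k}F_S(x_S).$$
All $p$ variables and all such terms may be present. The class is closed under translation and partial differentiation.

If $\Omega_i$ averages over $x_i$ against a compactly supported probability measure, one choice of components is
$$F_S=\prod_{i\in S}(1-\Omega_i)\prod_{i\notin S}\Omega_i\,F. \tag{1}$$
These components sum to $F$, vanish for $|S|>k$, and are as smooth as $F$. For the uniform measure on a box they are the orthogonal Hoeffding components.

### 2.1 Illustration on a Surface

Consider the surface $x_3=g(x_1,x_2)$ and the function $F=a(x_1)+b(x_2)+c(x_3)$. The data reveal only $u(x_1,x_2)=F(x_1,x_2,g)$. With subscripts denoting derivatives,
$$\frac{u_{12}}{g_1g_2}=c''(g)+q\,c'(g),\qquad q=\frac{g_{12}}{g_1g_2}.$$
The vector field $V=g_2\partial_1-g_1\partial_2$ annihilates every function of $g$. Therefore
$$\partial_3F=c'(g)=\frac1{Vq}\,V\!\left(\frac{u_{12}}{g_1g_2}\right)$$
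wherever $Vq\neq0$, which is the classical condition of nonzero web curvature. For $g=x_1+x_2+x_1^2x_2$ we have $Vq=2$ at the origin. For a plane, $Vq=0$.

The formula spends three derivatives on the surface to obtain one in the ambient space. The main theorem shows that, generically, no such loss is necessary.

### 2.2 Regular Points

Let $\mathcal P_N$ be the space of polynomials on $\mathbb R^p$ of order $k$ and degree at most $N$. Fix the least $N$ with
$$\dim\mathcal P_N=\sum_{l\le k}\binom pl\binom Nl<\binom{N+d}{d}-1. \tag{2}$$
Such an $N$ exists because $k<d$.

Let $x(t)$ be a local parametrization of $\mathcal M$ with $x(0)=x^0$. Let $R$ send $P\in\mathcal P_N$ to the Taylor polynomial of degree $N$ of $P(x(t)-x^0)$ at $t=0$. The entries of this linear map are polynomials in the jet of $x$, that is, in its Taylor coefficients.

**Definition 1** *Every interior point of $\mathcal M$ is $0$-regular. For $k\ge1$, an interior point $x^0$ is $k$-regular if the following hold.*

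- **(R1)** *Any $d$ of the coordinates form a chart of $\mathcal M$ near $x^0$.*
- **(R2)** *The map $R$ has the largest rank that it attains over all jets.*
- **(R3)** *For all $S\ne S'$ of size $k$ there are smooth vector fields $V,V'$ on $\mathcal M$ near $x^0$, with $Vx_S=0$, $V'x_{S'}=0$ and $V'(x^0)\neq0$, such that the matrix*
$$\big((V')^lVx_i\big),\qquad 0\le l<|S'\setminus S|,\quad i\in S'\setminus S,$$
*is invertible at $x^0$.*
- **(R4)** *For each $i$, the slice $\mathcal M\cap\{x_i=x_i^0\}\subset\mathbb R^{p-1}$ is $(k-1)$-regular at $x^0$.*

*The manifold is $k$-generic if almost every point is $k$-regular.*

We say "regular" when $k$ is understood. The next theorem justifies the word generic.

**Theorem 2** *The regular points form an open subset of $\mathcal M$. There is $N'=N'(k,d,p)$ such that, for every $\mathcal M$ and Lebesgue almost every sufficiently small polynomial map $P:\mathbb R^p\to\mathbb R^p$ of degree at most $N'$, the manifold $(\mathrm{id}+P)(\mathcal M)$ is $k$-generic.*

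### 2.3 The Extension Inequality

The main result is the following. It is proved in Section 4, together with Theorem 2.

**Theorem 3** *Let $x^0$ be a $k$-regular point and $U$ a neighborhood of $x^0$ in $\mathcal M$. There are an open box $Q\subset\mathbb R^p$ containing $x^0$ and a constant $C$ such that every continuous $F$ of order $k$ satisfies*
$$\int_QF^2\,dx\le C\int_UF^2\,d\mathrm{vol}. \tag{3}$$

The constant does not depend on the smoothness of $F$. The left side of (3) is the sum of the squared norms of the Hoeffding components on $Q$. Thus (3) is a local form of Stone's inequality for a singular design.

Regular points are dense in a $k$-generic manifold, so identifiability follows at once.

**Corollary 4** *Let $\mathcal M$ be $k$-generic. Two continuous functions of order $k$ that agree on $\mathcal M$ agree on an open subset of $\mathbb R^p$ containing all regular points. If they are $C^j$, their ambient derivatives up to order $j$ agree on all of $\mathcal M$. In particular, for $f\in C^1$ of order $k$, the values of $f$ on $\mathcal M$ determine the ambient gradient outer product*
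$$\Gamma=\mathbb E(\nabla f\otimes\nabla f).$$

Each kind of restriction in Theorem 3 is needed.

- Every manifold is locally a graph over $d$ coordinates $x_I$. A function $x_j-g(x_I)$ of order $d$ then vanishes on it near the given point. So for $k\ge d$, inequality (3) fails for small $U$ at every point of every manifold. If $\mathcal M$ is a single such graph, the gradient is not identifiable.
- Planes and spheres are contained in zero sets of additive functions, so some genericity is required.
- At a point where $x_1$ is maximal on $\mathcal M$, inequality (3) fails for functions of $x_1$ alone. So exceptional points cannot be avoided.

The inequality also reaches points far from the manifold, provided the data cover their $k$-dimensional projections. We write $\lesssim$ for an inequality up to a constant independent of the functions involved and of the sample size.

**Proposition 5** *Let $Q$ be a closed box. Suppose that for each $z\in Q$ and each $S$ of size $k$, some regular point $x\in\mathcal M\cap Q$ has $x_S=z_S$. Then $\|F\|_{L^2(Q)}\lesssim\|F\|_{L^2(\mathcal M)}$ for all continuous $F$ of order $k$.*

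**Proof** By Theorem 3 and compactness there are finitely many relatively open boxes $Q_a\subset Q$ with $\|F\|_{L^2(Q_a)}\lesssim\|F\|_{L^2(\mathcal M)}$, whose projections cover each $k$-dimensional coordinate projection of $Q$. We show by induction on $l\le k$ that
$$\|G\|_{L^2(Q)}\lesssim\sum_a\|G\|_{L^2(Q_a)}$$
for $G$ of order $l$. The case $l=0$ is clear.

For $|S|=l$, let $\Delta(z,z')$ be the mixed difference of $G$ in the variables $S$ between $z_S$ and $z'_S$. It does not depend on the other variables, and its average over $z'$ is the Hoeffding component $G_S(z_S)$.

Take $z,z'$ independent and uniform in $Q$. Cut the sides of $Q$ into short intervals, choose a uniform point in each interval between $z_i$ and $z_i'$, and telescope. This writes $\Delta$ as a bounded number of mixed differences over small rectangles, each inside the projection of one $Q_a$. Evaluate each with the remaining variables uniform in that $Q_a$. All corners have bounded densities, so $\|G_S\|_{L^2(Q)}\lesssim\sum_a\|G\|_{L^2(Q_a)}$. Now apply the induction hypothesis to $G-\sum_{|S|=l}G_S$. ■

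## 3. Estimating Gradients

We observe $n$ independent pairs $(X_i,Y_i)$ with $X_i\sim\rho_X$. In regression, $Y=f(X)+\varepsilon$ with independent standard Gaussian noise. In classification, $Y\in\{-1,1\}$ has log odds $f(X)$.

Let $\mathcal F$ be the class of functions $\sum_{|S|\le k}F_S$ with Hölder norms $\|F_S\|_{C^s}\le B$. For integer $s$, the norm bounds the Lipschitz constant of the derivatives of order $s-1$.

On a cube containing $\mathcal M$ in its interior, $\mathcal F$ has an $\eta$-net in the supremum norm with log cardinality $O(\eta^{-k/s})$ (Kolmogorov and Tikhomirov, 1959). Let $\hat f$ be the least squares estimator over such a net with $\eta=n^{-s/(2s+k)}$. In classification we fit $\tanh(F/2)$ to $Y$.

Least squares over a finite, uniformly bounded class $\mathcal N$ has expected squared error at most a constant times the squared approximation error plus $(\log|\mathcal N|)/n$ (Györfi et al., 2002; Schmidt-Hieber, 2020). Hence
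$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2_{L^2(\rho_X)}\lesssim n^{-2s/(2s+k)}. \tag{4}$$
The estimator uses no knowledge of the manifold or its dimension.

**Theorem 6** *Let $K$ be a nonempty compact set of regular points. There is an open set $O\subset\mathbb R^p$ containing $K$ such that, for each multi-index $\alpha$ with $|\alpha|<s$,*
$$\sup_{f\in\mathcal F}\mathbb E\left[\int_O|\partial^\alpha(\hat f-f)|^2dx+\int_K|\partial^\alpha(\hat f-f)|^2d\rho_X\right]\lesssim n^{-\frac{2(s-|\alpha|)}{2s+k}}. \tag{5}$$
*For $\partial^\alpha=\partial_i^j$, no estimator achieves a smaller order of risk on $O$, even if $\rho_X$ is known. If $\mathcal M$ is $k$-generic and $s>1$, then*
$$\hat\Gamma=\frac1n\sum_{i=1}^n\nabla\hat f(X_i)\otimes\nabla\hat f(X_i)\longrightarrow\Gamma\quad\text{in probability.}$$

**Proof** Cover $K$ by finitely many open boxes $Q'$, each compactly contained in a box $Q$ from Theorem 3. Let $O$ be their union and put $u=\hat f-f$. Convolution at a small scale $h$ with a smooth, compactly supported kernel with enough vanishing moments gives
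$$\|\partial^\alpha u\|_{L^2(Q')}\lesssim h^{-|\alpha|}\|u\|_{L^2(Q)}+h^{s-|\alpha|}.$$
Take $h$ of order $n^{-1/(2s+k)}$ and use (3) and (4). This bounds the first integral.

By (R1), the image of $\rho_X|_K$ under $x_S$ has a bounded density when $|S|\le k$. Applying this to the Hoeffding components of $\partial^\alpha u$ on each $Q'$ bounds the second integral by a constant times the first.

For the lower bound choose $S\ni i$ of size $k$. By Sard's theorem and compactness, the projection of $Q'$ contains a closed cube free of critical values of $x_S|_{\mathcal M}$. On this cube $X_S$ has a bounded density. Place order $h^{-k}$ disjoint bumps in it, of width $h$ and height $ch^s$, and let $f(x_S)$ be a signed sum of them.

Changing one sign costs $O(nh^{2s+k})$ in Kullback–Leibler divergence. It changes $\partial_i^jf$ by order $h^{2(s-j)+k}$ in squared $L^2(Q')$ norm, on disjoint sets for different bumps. Assouad's lemma with $nh^{2s+k}\asymp1$ gives the lower bound.

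Finally, for $s>1$ the gradients of members of $\mathcal F$ are bounded and equicontinuous. The empirical mean in $\hat\Gamma$ may therefore be replaced by an integral against $\rho_X$. Apply (5) to sets $K$ with $\rho_X(K)$ arbitrarily close to one. ■

The exponent in (5) is that of ordinary regression in $k$ variables (Stone, 1982). The proof applies to any estimator of order $k$ that is bounded in $C^s$ and satisfies (4).

## 4. From the Manifold to the Ambient Space

We first prove a version of (3) that loses many derivatives. We then use curvature and induction on $k$ to regain them a fraction at a time.

Identify a small box around $x^0$ with part of the torus $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$. Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\Lambda=\langle D\rangle$, where $D=-\mathrm i\nabla$. Let $\|G\|_r=\|\Lambda^rG\|_{L^2(\mathbb T^p)}$. For fixed $U$ consider the statement

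> $E(r)$: there is an open box $Q\ni x^0$ such that, for each $\chi\in C_c^\infty(Q)$, all smooth $F$ of order $k$ satisfy $\|\chi F\|_r\le C_\chi\|F\|_{L^2(U)}$.

Mollification preserves order, so Theorem 3 follows from $E(0)$.

### 4.1 Ambient Derivatives from Tangential Derivatives

**Lemma 7** *Near a point satisfying (R2) there are linear differential operators $L_1,\dots,L_p$ on $\mathcal M$, with smooth coefficients, such that every smooth $F$ of order $k$ satisfies*
$$(\partial_iF)|_{\mathcal M}=L_i(F|_{\mathcal M}).$$

**Proof** Let $m=\binom{N+d}d-1$, so that the $N$-jets of $x-x^0$ form $\mathbb R^{pm}$. Let $\ell(P)=\nabla P(0)$.

Suppose that $RP=0$ and $\partial_iP(0)\ne0$. By the implicit function theorem, the $N$-jet of $x_i$ is a smooth function of $P$ and of the jets of the other coordinates. The jets for which this occurs therefore lie in the images of $p$ smooth maps with domains of dimension at most $(p-1)m+\dim\mathcal P_N$. This is less than $pm$ by (2). Hence $\ker R\subset\ker\ell$ for almost every jet.

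Let $r_*$ be the maximal rank of $R$. The minors of size $r_*+1$ of the stacked map $(R,\ell)$ are polynomials in the jet that vanish almost everywhere, so they vanish identically. Thus $\ker R\subset\ker\ell$ whenever $R$ has rank $r_*$. On this open set $\ell=\ell R^+R$, and the pseudo-inverse $R^+$ is smooth.

The Taylor polynomial of $F$ at $x(t)$ belongs to $\mathcal P_N$, and $R$ maps it to the Taylor polynomial of $F\circ x$ at $t$. So $\ell R^+$ defines the required operators. ■

Since $\partial_iF$ again has order $k$, the lemma can be iterated to give all ambient derivatives.

**Proof of Theorem 2** The conditions do not depend on the parametrization. We check that each is an open condition on a finite jet and holds for almost every jet. This is clear for (R1) and (R2), which fail only on proper algebraic sets.

For (R3), fix two vector fields in the parameter space and project them orthogonally onto the kernels of the differentials of $x_S$ and $x_{S'}$. The determinant in (R3) for the projected fields is a rational function of the $k$-jet. Starting from fields that satisfy (R3) shows that the condition is open.

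It remains to find fields for which this rational function is not identically zero. Let $T=S\cap S'$ and $j=k-|T|$. Since $k+1\le d$, we may use $x_T$, $z\in\mathbb R^j$ and $t\in\mathbb R$ as some of the parameters. Set
$$x_{S'\setminus T}=z,\qquad x_{S\setminus T}=z-\gamma(t),\qquad\gamma(t)=(t,t^2,\dots,t^j).$$
Take $V'=\partial_t$ and $V=\partial_t+\gamma'(t)\cdot\partial_z$. The determinant is $\det(\gamma',\dots,\gamma^{(j)})\ne0$.

For (R4), write $\mathcal M$ as a graph over $d$ coordinates $x_I$ that include $x_i$. A jet of a parametrization corresponds diffeomorphically to a jet of the chart $x_I$ together with a jet of the graph. The jet of the slice is obtained from the latter by dropping the derivatives that involve $x_i$. This map is linear and onto, so the claim follows by induction on $k$.

Let $N'$ be the largest jet order used. At each interior point of $\mathcal M$, the map from $P$ to the $N'$-jet of $x+P\circ x$ is affine and onto, because some $d$ coordinates form a chart there. So the image of that point is regular for almost every $P$. Small perturbations are embeddings, and Fubini's theorem completes the proof. ■

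**Lemma 8** *At a regular point, $E(r)$ holds for some $r<0$.*

**Proof** Call a function $u$, depending linearly on $F$, *controlled* on an open set if for some $l$
$$\Big|\int u\psi\Big|\lesssim\|\psi\|_{C^l}\|F\|_{L^2(U)}$$
for all test functions $\psi$ supported in any fixed compact subset. The function $F|_{\mathcal M}$ is controlled, and differential operators preserve control.

In a chart that contains $x_S$, integrating a test function over the other variables shows that control of $u(x_S)$ passes from $\mathbb R^S$ to $\mathcal M$. Multiplying $\psi(x_S)$ by a fixed bump in the other variables gives the converse, on a smaller set that does not depend on $u$.

Shrink $U$ to a set $U_k$ on which Lemma 7 and (R1) apply. For $l=k,\dots,0$, choose decreasing open boxes $Q_l\ni x^0$ such that this converse leads from $U_l$ to every projection of $Q_l$ of dimension at most $k$. At each step put $U_{l-1}=U_l\cap Q_l$. Define $F_S$ by (1), using smooth densities compactly supported in the sides of $Q_0$.

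We show by downward induction on $l=|S|$ that $F_S$ is controlled on the projection of $Q_l$. On $U_l$ we have
$$\partial_SF_S=\partial_SF-\sum_{S'\supsetneq S}\partial_SF_{S'} .$$
The first term is controlled by Lemma 7 and the others by induction. Thus $\partial_SF_S$ is controlled on the projection of $Q_l$.

For a test function $\psi$ on that box, $\prod_{i\in S}(1-\Omega_i^*)\psi$ has zero integral in each variable. It therefore equals $\partial_S\Psi$ for a test function $\Psi$ whose norms are bounded by those of $\psi$. Then $\int F_S\psi=\pm\int(\partial_SF_S)\Psi$, which completes the induction.

Hence $F=\sum_SF_S$ is controlled on $Q_0$. Sobolev embedding gives $E(r)$ for sufficiently negative $r$. ■

### 4.2 Curvature and Translation of the Manifold

Let $\nu$ be a measure on $\mathcal M$ with a smooth nonnegative density, supported in a sufficiently small neighborhood of a regular point $x^0$. Let $\mathcal H^r$ be the subspace of $H^r(\mathbb T^p)$ spanned by the frequencies with at most $k$ nonzero entries. These are the periodic functions of order $k$.

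**Lemma 9** *Let $S\ne S'$ have size $k$, and put $J=S'\setminus S$ and $\epsilon=1/(8k)$. Smooth periodic functions $\phi(x_S)$ and $\psi(x_{S'})$ satisfy*
$$\Big|\int\phi\psi\,d\nu\Big|\lesssim\|\phi\|_0\,\|\langle D_J\rangle^{-\epsilon}\psi\|_0 .$$

**Proof** Take $V,V'$ from (R3). Choose coordinates $(z,t,w)$ on $\mathcal M$ in which $z=x_J$, $V'=\partial_t$, and $w$ includes $x_{S\cap S'}$. Write $d\nu=\chi\,dz\,dt\,dw$ and $W=Vz$.

By (R3), for every unit vector $e$ there is $l<|J|$ such that $|\partial_t^l(e\cdot W)|\ge c$ throughout a small neighborhood. A function of one variable whose $l$-th derivative is bounded away from zero, $l\ge1$, has absolute value at most $\eta$ on a set of measure $O(\eta^{1/l})$ (Carbery et al., 1999). Therefore, uniformly in $z$, $w$ and $\zeta\in\mathbb R^J$,
$$\big|\{t:|\zeta\cdot W|\le\langle\zeta\rangle^{3/4}\}\big|\lesssim\langle\zeta\rangle^{-2\epsilon}. \tag{6}$$

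Choose $\kappa\in C_c^\infty(-1,1)$ equal to one near zero, and set
$$\theta=\langle\zeta\rangle^{-3/4}\zeta\cdot W,\qquad b=\frac{\chi\,(1-\kappa(\theta))}{\mathrm i\,\zeta\cdot W},\qquad a=\chi\kappa(\theta)-\operatorname{div}(bV).$$
Then
$$\chi e^{\mathrm i\zeta\cdot z}=\operatorname{div}(be^{\mathrm i\zeta\cdot z}V)+ae^{\mathrm i\zeta\cdot z}.$$
Cut off $\psi$ in $z$ outside the support of $\nu$ and take its Fourier transform in $z$. The field $V$ annihilates $\phi$ and $x_{S\cap S'}$, so the divergence term integrates to zero. Thus
$$\int\phi\psi\,d\nu=\int\phi\;a(z,t,w,D_z)\psi\;dz\,dt\,dw. \tag{7}$$

Let $\Sigma^\mu$ be the class of symbols with $|\partial_z^\alpha\partial_\zeta^\beta a|\lesssim\langle\zeta\rangle^{\mu+|\alpha|/4-3|\beta|/4}$ for all $\alpha,\beta$. We use two standard facts (Hörmander, 1967). Symbols in $\Sigma^\mu$ give bounded operators $H^r\to H^{r-\mu}$. For $a\in\Sigma^0$, the operator $a(z,D)^*a(z,D)$ has symbol $|a|^2$ modulo $\Sigma^{-1/2}$.

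The chain rule gives $\chi\kappa(\theta)\in\Sigma^0$ and $\operatorname{div}(bV)\in\Sigma^{-1/2}$, uniformly in $t$ and $w$. By (6), $\int|a|^2dt\in\Sigma^{-2\epsilon}$. Hence, for each $w$,
$$\int\|a(z,t,w,D_z)\psi\|_{L^2(dz)}^2\,dt\lesssim\|\psi\|^2_{H^{-\epsilon}(dz)}.$$
Integrate over $w$ and apply the Cauchy–Schwarz inequality in (7). ■

The next lemma is the key consequence. A small translate of $\nu$ is typically singular with respect to $\nu$, yet the two give nearly the same inner product on functions of order $k$. Write $\tau_hG=G(\cdot+h)$.

**Lemma 10** *There is $\gamma\in(0,1)$, depending only on $k$, such that all smooth $G,G'\in\mathcal H^0$ and all $h\in\mathbb R^p$ satisfy*
$$\big|\langle\tau_hG,\tau_hG'\rangle_{L^2(\nu)}-\langle G,G'\rangle_{L^2(\nu)}\big|\lesssim|h|^\gamma\,\|G\|_0\|G'\|_0 .$$

**Proof** By splitting the spectra it suffices to treat $G=\phi(x_S)$ and $G'=\psi(x_{S'})$ of unit norm, with $|S|=|S'|=k$. Both inner products are bounded by (R1), so we may assume $0<|h|\le1$. Put $T=S\cap S'$.

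Delete from $\phi$ and $\psi$ the frequencies having an entry outside $T$ larger than $A\ge1$ in absolute value. This operation commutes with $\tau_h$. By Lemma 9 it changes each inner product by $O(A^{-\epsilon})$. If $S=S'$, nothing is deleted.

The truncated functions have the form $\sum_\eta c_\eta(x_T)e^{\mathrm i\eta\cdot x}$ and $\sum_\eta c'_\eta(x_T)e^{\mathrm i\eta\cdot x}$, each with $O(A^k)$ terms. Their inner product is
$$\sum_{\eta,\eta'}\int c_\eta\,\overline{c'_{\eta'}}\;m_{\eta-\eta'}\,dx_T,$$
where $m_\eta$ is the density of the image of $e^{\mathrm i\eta\cdot x}\nu$ under $x_T$. In a chart containing $x_T$ one sees that $|m_\eta|\lesssim1$ and $|\nabla m_\eta|\lesssim1+|\eta|$.

Translation replaces $m_\eta(x_T)$ by $e^{\mathrm i\eta\cdot h}m_\eta(x_T-h_T)$. This changes the sum by $O(A^{k+1}|h|)$. The total error is $O(A^{-\epsilon}+A^{k+1}|h|)$, and optimizing over $A$ gives $\gamma=\epsilon/(k+1+\epsilon)$. ■

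**Lemma 11** *Let $\delta=\gamma/4$. For every $r\le0$ and every smooth $G\in\mathcal H^0$,*
$$\sum_{i=1}^p\|\partial_i\Lambda^{r-1}G\|_{L^2(\nu)}\lesssim\|G\|_{L^2(\nu)}+\|G\|_{r-\delta}.$$

**Proof** Define a nonnegative operator $\mathcal G$ on $\mathcal H^0$ by $\langle\mathcal GG,G'\rangle=\langle G,G'\rangle_{L^2(\nu)}$. It is built from pullbacks by the submersions $x_S$, multiplication by a smooth density, and integration along fibers. It is therefore bounded on $\mathcal H^\sigma$ for integers $\sigma\ge0$. By duality and interpolation it is bounded for all real $\sigma$.

By Lemma 10 the commutator $[\mathcal G,\tau_h]$ has norm $O(|h|^\gamma)$ on $\mathcal H^0$. It has norm $O(1)$ on $\mathcal H^{2\sigma}$. Interpolation gives norm $O(|h|^{2\delta})$ on each $\mathcal H^\sigma$.

Let $a(\xi)$ be a multiplier of degree $\mu$, meaning that $|\partial^\alpha a|\lesssim\langle\xi\rangle^{\mu-|\alpha|}$ for all $\alpha$. We claim that
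$$[\mathcal G,a(D)]:\mathcal H^\sigma\to\mathcal H^{\sigma-\mu+2\delta}\quad\text{is bounded for all }\sigma. \tag{8}$$

Split $a$ smoothly into pieces $a_j$ supported where $\langle\xi\rangle\asymp2^j$. Then $a_j(D)=\int K_j(h)\tau_h\,dh$ with $\int|K_j(h)||h|^{2\delta}dh\lesssim2^{j(\mu-2\delta)}$. So $[\mathcal G,a_j(D)]$ has norm $O(2^{j(\mu-2\delta)})$ on each $\mathcal H^\sigma$.

Let $\Pi_j$ project onto the frequencies with $2^j\le\langle\xi\rangle<2^{j+1}$. Only pieces with index near $j$ or $j'$ contribute to $\Pi_j[\mathcal G,a(D)]\Pi_{j'}$. For every real $\sigma$, its $L^2$ operator norm is therefore at most
$$C_\sigma\big(2^{j(\mu-2\delta)}+2^{j'(\mu-2\delta)}\big)2^{\sigma(j'-j)}.$$
Choosing the sign and size of $\sigma$ makes this $O(2^{j'(\mu-2\delta)}2^{-L|j-j'|})$ for any $L$. The Schur test gives (8).

Now put $a_i=\frac12\xi_i\langle\xi\rangle^{r-1}$ for $1\le i\le p$, and $a_0=(1-\sum_{i\ge1}a_i^2)^{1/2}$. The multipliers $a_i$ have degree $r$, and $a_0-1$ has degree $2r$. With $A_i=a_i(D)$,
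$$\sum_{i=0}^pA_i\mathcal GA_i=\mathcal G+\sum_{i=0}^pA_i[\mathcal G,A_i].$$
By (8) the last sum is bounded from $\mathcal H^{r-\delta}$ to $\mathcal H^{\delta-r}$. Evaluate the quadratic forms at $G$ and discard the nonnegative term $i=0$ on the left. ■

### 4.3 Induction on the Order

**Proof of Theorem 3** We prove a slightly stronger statement. Suppose the parametrization belongs to a family $x^\lambda(t)$ that is smooth in $t$ and in a finite-dimensional parameter $\lambda$, and let $U$ be a fixed neighborhood in the variable $t$. Then $Q$ and $C$ can be chosen the same for all nearby $\lambda$. The charts, vector fields and operators $L_i$ above vary smoothly with $\lambda$, so Lemmas 8–11 hold uniformly. We suppress $\lambda$ from the notation.

For $k=0$ the functions are constant and the statement is trivial. Assume it for $k-1$, in all dimensions. By Lemma 8 it suffices to show that $E(r-\delta)$ implies $E(r)$ for $r\le0$.

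*Localization.* Let $Q$ be the box in $E(r-\delta)$. Choose cutoffs $\chi_i$ equal to one near $x_i^0$, and averages $\Omega_i$ with smooth densities, all compactly supported in the sides of $Q$. Define
$$G=\prod_{i=1}^p\big(\chi_i+(1-\chi_i)\Omega_i\big)F .$$
The $i$-th factor acts only on the variable $x_i$ and fixes functions that do not depend on it. So $G$ is a smooth periodic function of order $k$, and $G=F$ on a box $Q'\ni x^0$.

The factors are bounded on all Sobolev spaces, and $G$ depends only on the values of $F$ on a compact subset of $Q$. Thus $\|G\|_{r-\delta}\lesssim\|F\|_{L^2(U)}$.

Take $\nu$ supported in $U\cap Q'$, with positive density at $x^0$. Lemma 11 gives
$$\|u_i\|_{L^2(\nu)}\lesssim\|F\|_{L^2(U)},\qquad u_i=\partial_i\Lambda^{r-1}G .$$

*Slicing.* Every frequency of $u_i$ has $\xi_i\ne0$. For fixed $x_i$, the function $u_i$ therefore has order $k-1$ in the other variables.

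The slices of $\mathcal M$ at fixed $x_i$ form a smooth family, and by (R4) the slice through $x^0$ is $(k-1)$-regular there. Apply the induction hypothesis to this family and integrate over $x_i$. We obtain a box $Q''\subset Q'$ containing $x^0$ such that, for all $i$,
$$\|u_i\|_{L^2(Q'')}\lesssim\|u_i\|_{L^2(\nu)}\lesssim\|F\|_{L^2(U)} .$$

*Conclusion.* Let $\chi\in C_c^\infty(Q'')$. The commutator $[\Lambda^{r-1},\chi]$ is bounded from $H^{r-1}$ to $H^1$. Hence
$$\|\chi F\|_r=\|\Lambda^{r-1}(\chi G)\|_1\lesssim\|\chi\Lambda^{r-1}G\|_1+\|G\|_{r-1}\lesssim\sum_i\|u_i\|_{L^2(Q'')}+\|G\|_{r-1}.$$
Since $\delta<1$, the right side is $O(\|F\|_{L^2(U)})$. This proves $E(r)$, and finitely many such steps give $E(0)$. ■

## 5. Graphical Models and Conditional Independence

Near a regular point any $d$ variables determine the rest. If $p\ge d+2$, every pair of variables is then locally conditionally independent given the others. Pairwise conditional independence under $\rho_X$ thus carries no local information.

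The informative object lives in the ambient space. For a $C^2$ density proportional to $e^F$ on $\mathbb R^p$, the variables $X_i$ and $X_j$ are conditionally independent given the others exactly when $\partial_i\partial_jF=0$ (Spantini et al., 2018). The Hammersley–Clifford theorem turns these pairwise statements into a factorization over cliques (Lauritzen, 1996). For a classification function the same derivative measures the difference in dependence between the two classes. For a regression function it measures interaction.

### 5.1 Factorization and Selection of the Graph

Let $\mathsf G(F)$ be the graph that joins $i\neq j$ when $\partial_i\partial_jF$ is nonzero somewhere on $\mathcal M$.

**Theorem 12** *Let $\mathcal M$ be $k$-generic and let $F\in C^2$ have order $k$. For a graph $\mathsf G$ the following are equivalent.*

1. *$\mathsf G$ contains $\mathsf G(F)$.*
2. *Near every regular point, $F|_{\mathcal M}$ is a sum of $C^2$ functions $F_S(x_S)$ over cliques $S$ of $\mathsf G$ with $|S|\le k$.*

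*Thus $\mathsf G(F)$ is determined by $F|_{\mathcal M}$ and is the unique minimal graph with this factorization property.*

**Proof** Assume the first statement. For each nonedge $ij$, the function $\partial_i\partial_jF$ is continuous, has order $k$ and vanishes on $\mathcal M$. By Theorem 3 it vanishes on a box around any regular point. On that box $(1-\Omega_i)(1-\Omega_j)F=0$, so only cliques contribute to (1).

Conversely, given a local factorization, extend its terms by cutoffs in their own variables and subtract their sum from $F$. By Theorem 3 the difference vanishes on a box. Hence $\partial_i\partial_jF=0$ at every regular point for each nonedge, and regular points are dense. ■

For example, let $e^F$ be a Markov random field on $\mathbb R^p$ with $F\in C^2$ and cliques of size at most $k$. Suppose each of its edges is active somewhere on a $k$-generic manifold. Then the law proportional to $e^F\,d\mathrm{vol}$ on that manifold determines the conditional independence graph of the field.

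Now return to the sampling models of Section 3. Let $\mathcal F_{\mathsf G}\subset\mathcal F$ consist of the sums over cliques of $\mathsf G$. Let $\hat{\mathsf G}$ minimize the smallest mean squared residual over $\mathcal F_{\mathsf G}$ plus a penalty of $1/\log n$ per edge.

**Proposition 13** *Let $\mathcal M$ be $k$-generic and $s>2$. If $f\in\mathcal F_{\mathsf G}$ and $\mathsf G(f)=\mathsf G$, then $\mathbb P(\hat{\mathsf G}=\mathsf G)\to1$.*

**Proof** Each class $\mathcal F_{\mathsf G'}$ is compact in $C(\mathcal M)$. If $\mathsf G'$ omits an edge of $\mathsf G$, no member of the class equals $f$ on $\mathcal M$, by Theorem 12. Its minimal excess risk is therefore positive. If $\mathsf G'$ contains $\mathsf G$, its minimal excess risk is zero.

The entropy bound of Section 3 shows that empirical risks converge uniformly over $\mathcal F$ at a polynomial rate. The penalty tends to zero more slowly than this rate, so it selects $\mathsf G$ with probability tending to one. ■

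### 5.2 Many Variables and Few Observations

The constants above depend on $p$ and $\mathcal M$. For sparse functions and randomly perturbed manifolds, a separate argument controls the dependence on $p$. It holds on the whole manifold, but we do not claim that its exponent is optimal.

Let $m_1,\dots,m_p:[0,1]^d\to[-1,1]$ be arbitrary 1-Lipschitz functions. Let $\psi$ be a smooth bump supported in $(0,1)^d$ and equal to one at the center. For $\sigma>0$ and $\beta>1$ put
$$x_i(t)=m_i(t)+\sigma\sum_{l\ge0}2^{-l\beta}\sum_{v\in\mathbb Z^d}\xi_{ilv}\,\psi(2^lt-v),$$
where the $\xi_{ilv}$ are independent and uniform on $[-1,1]$. In this subsection $\mathcal M$ is the image of $x$, and $X=x(t)$ with $t$ uniform. The coordinates are bounded and Lipschitz, uniformly in $p$.

Let $\mathcal F^q$ consist of the sums in $\mathcal F$ whose terms together involve at most $q$ variables. Let $\hat f$ be the estimator of Section 3 over a net of $\mathcal F^q$.

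**Theorem 14** *Let $s\ge3$, $1<\beta<(s-1)d/k$ and $p\ge3$. There are $b,C>0$, independent of $n$, $p$ and the $m_i$, such that with probability at least $1-1/p$ over the perturbation,*
$$\sup_{f\in\mathcal F^q}\mathbb E\max_{|\alpha|\le2}\sup_{\mathcal M}|\partial^\alpha(\hat f-f)|\le C(\log p)^2\Big(\frac{\log p}n\Big)^b .$$

**Proof** Let $\mathcal D$ contain the differences of members of $\mathcal F^q$ and the first partial derivatives of these differences. Its members involve at most $2q$ variables and have uniformly bounded, uniformly Lipschitz gradients.

On a large cube, $\mathcal D$ has an $\varepsilon$-net of log cardinality $O(\varepsilon^{-k/(s-1)}+\log p)$. Two members within $\varepsilon$ of each other have gradients within $O(\sqrt\varepsilon)$.

By the condition on $\beta$ there is an integer $a\ge2$ with
$$(a-1)d>(1+a\beta)\,k/(s-1).$$
For small dyadic $\eta$, put $h=\eta^a=2^{-l}$ and $\varepsilon=\sigma\eta h^\beta/16$.

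Suppose some $G\in\mathcal D$ has $\sup_{\mathcal M}|G|\le\varepsilon$ and $|\partial_iG(x(t_0))|\ge\eta$ for some $i$ and $t_0$. A net element $G_0$ then has $\sup_{\mathcal M}|G_0|\le2\varepsilon$ and $|\partial_iG_0(x(t_0))|\ge3\eta/4$.

Let $t_v$ be the centers of the dyadic cubes of side $h$. As $\xi_{ilv}$ ranges over $[-1,1]$, the point $x(t_v)$ traces a segment of length $2\sigma h^\beta$ in direction $i$. Call $v$ *steep* if $|\partial_iG_0|\ge\eta/2$ on this whole segment. All centers within $c\eta$ of $t_0$ are steep, so there are at least $c(\eta/h)^d$ steep centers.

Fix $G_0$ and $i$, and condition on all coefficients except the $\xi_{ilv}$ at this level. This determines which centers are steep. At steep centers the events $|G_0(x(t_v))|\le2\varepsilon$ are independent, and each has probability at most $4\varepsilon/(\sigma\eta h^\beta)=1/4$. By a union bound, such a $G$ exists with probability at most
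$$\exp\big(C\varepsilon^{-k/(s-1)}+C\log p-c\,\eta^{-(a-1)d}\big).$$
For a small constant $c'$, the sum of these probabilities over dyadic $\eta\le c'/\log p$ is at most $1/p$.

Outside this event, every $G\in\mathcal D$ satisfies
$$\max_i\sup_{\mathcal M}|\partial_iG|\le C(\log p)\Big(\sup_{\mathcal M}|G|\Big)^{1/(1+a\beta)} .$$
Indeed, when $\sup_{\mathcal M}|G|$ is small enough this follows by choosing $\eta$ to match it. Otherwise it follows from the uniform bound on gradients.

Apply this inequality to $u=\hat f-f$ and then to its first derivatives. Since $u\circ x$ is uniformly Lipschitz, $\sup_{\mathcal M}|u|\lesssim\|u\|_{L^2(\rho_X)}^{2/(d+2)}$. The least squares bound gives
$$\mathbb E\|u\|_{L^2(\rho_X)}^2\lesssim n^{-2s/(2s+k)}+\frac{\log p}{n}.$$
Jensen's inequality completes the proof. ■

In this setting, variables and edges whose derivatives reach a fixed size on $\mathcal M$ can be separated from absent ones once $n$ exceeds a power of $\log p$.

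## 6. Discussion

The intrinsic dimension of the data sets the order of interaction that can be inferred locally. On a generic manifold, a function whose order is below that dimension is determined in the ambient space near almost every point. Near compact sets of such points, its derivatives can be estimated at the rates available for full-dimensional data. For these models the gradient outer product and the dependence graph sought by Wu et al. (2010) are well defined in the measured variables.

Three questions remain open. First, the constant in (3) must deteriorate as the manifold flattens, and we have not quantified this. Second, we do not know whether the optimal rate for the gradient holds in $L^2(\rho_X)$ over the whole manifold, including its exceptional points. Third, for $k=d$ local identification is impossible, but distant points of a closed manifold that share coordinates may still carry information.
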